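# A SHARP THRESHOLD FOR ACCELERATION UNDER CLIPPING BEFORE AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private and robust federated methods clip each client gradient before averaging. The resulting field need not be the gradient of any function, and its known convex rate is $O(1/K)$. We determine when this rate can be beaten. Let $\nu$ be the relative dissimilarity of the client gradients. The clipping radius is either the median gradient norm or a fixed number, and in the second case we ask for guarantees that are uniform in the radius. For every $\nu<1$, a method with power-law momentum converges as $O(K^{-1-a})$ for all $a<\frac1\pi\arccos\nu$. For every $\nu>1$, no method beats $1/K$. For $\nu\ge2$ the optimal number of rounds is $\Theta(\min\{\nu^2\kappa,\kappa^2\})$, where $\kappa=H_0R^2/\varepsilon$, against $\Theta(\sqrt\kappa)$ without clipping. The upper bounds extend to $(H_0,H_1)$-smooth clients and hierarchical networks. The main tool is a proof that polynomial acceleration survives every constant relative gradient error below one.

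## 1 INTRODUCTION

We consider $N$ convex clients, and an optimizer that sees their gradients only through a clipped average:

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{j=1}^N f_j(x),\qquad D(x)=\frac1N\sum_{j=1}^N\mathrm{clip}_\tau\big(\nabla f_j(x)\big).\tag{1}$$

Clipping limits the influence of each client. The radius $\tau$ is either fixed (Abadi et al., 2016) or follows the median of the client gradient norms (Andrew et al., 2021).

Anonymous (2027) analyzes this oracle on hierarchical networks under $(H_0,H_1)$-smoothness. That paper obtains an $O(1/K)$ rate when the relative dissimilarity is at most $1/6$ within hubs and $1/48$ across hubs. Its experiments behave well far beyond these values, and it proves no lower bounds for the oracle. It therefore leaves open how much dissimilarity clipping can tolerate, and whether $1/K$ is the true price of clipping first.

The two questions have a common answer, $\nu=1$. Table 1 gives the round complexity for $H_0$-smooth clients and large $\kappa=H_0R^2/\varepsilon$.

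*Table 1: Rounds to accuracy $\varepsilon$, under median clipping or uniformly over fixed radii.*

| Dissimilarity | Upper bound | Lower bound |
|---|---|---|
| fixed $\nu<1$ | $O(\kappa^{r})$ for all $r>\frac{\pi}{\pi+\arccos\nu}$ | $\Omega(\sqrt\kappa)$ (classical) |
| fixed $\nu>1$ | $O(\kappa)$ | $\Omega(\kappa)$ |
| all $\nu\ge2$ | $O(\min\{\nu^2\kappa,\kappa^2\})$ | $\Omega(\min\{\nu^2\kappa,\kappa^2\})$ |

**Contributions.**

1. *Acceleration below the threshold.* The rescaled clipped average is a gradient with relative error $\nu$ (Lemma 1). Power-law momentum accelerates under any adversarial relative error below one (Proposition 1, Theorem 1). Under the assumptions of Anonymous (2027), and with one extra scalar per hub, the rate improves from $K^{-1}$ to $K^{-1.44}$.
2. *The optimal complexity above it.* Convex problems remain solvable for every $\nu$ (Theorem 2). Once $\nu>1$, no randomized method accelerates, even if it also sees every client's loss and gradient norm (Theorem 3).
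3. *Hierarchies.* The accelerated rate holds on any connected backbone under a single averaged condition (Corollary 1).

The appendices contain the proofs not given in the text.

## 2 RELATED WORK

**Clipping and generalized smoothness.** Chen et al. (2020) and Koloskova et al. (2023) study the bias of clipping. Error feedback removes it by giving clients memory (Khirirat et al., 2023), which changes the oracle. Boudou et al. (2026) show that non-affine aggregation destroys monotonicity. The accelerated $(H_0,H_1)$ methods of Lobanov (2026) and Lobanov et al. (2026) start from exact or stochastic gradients of $f$, without an imposed clipping rule. We know of no earlier acceleration result that is uniform in the radius, and no earlier lower bound that rules one out.

**Relative gradient errors.** Gradient descent tolerates any relative error $\alpha<1$ (Polyak, 1987). Unbiased errors are compatible with acceleration (Vaswani et al., 2019). For adversarial errors, the accelerated guarantees we know require $\alpha$ to vanish as the condition number grows (Gannot, 2022; Vasin et al., 2023; Kornilov et al., 2023).

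**Techniques.** Trading speed for phase margin through a fractional order goes back to Bode (1945). Yarotsky (2025) uses long memory of this kind for SGD on quadratics. Our convexity inequality is a noncausal multiplier in the sense of Zames & Falb (1968); see Lessard et al. (2016) for multipliers in optimization. Theorem 2 uses the normalized subgradient argument of Nesterov (2018, §3.2). The lower bound builds on the max-type chain of Nemirovski & Yudin (1983), its smoothing by Guzmán & Nemirovski (2015), and random rotations as in Woodworth & Srebro (2016).

## 3 PROBLEM SETUP AND STRUCTURAL RESULTS

**Notation.** Let $\mathrm{clip}_\tau(g)=\min\{1,\tau/\|g\|\}g$, and let $\mathbb E_j$ denote the average over clients. The gaps are $F=f-f^\star$ and $\phi_j=f_j-\inf f_j$. We assume $\kappa=H_0R^2/\varepsilon\ge1$. When $H_1=0$, division by $H_1$ gives $+\infty$.

### 3.1 Assumptions

**Assumption 1.** Each $f_j$ is convex and bounded below. Whenever $\|y-x\|\le1/\sqrt{H_1}$,
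$$\|\nabla f_j(y)-\nabla f_j(x)\|\le(H_0+H_1\phi_j(x))\|y-x\|.$$
The average $f$ has a minimizer with $\|x^\star\|\le R$.

**Assumption 2.** For some $\nu\ge0$ and all $x$, $\ \mathbb E_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\nu^2\|\nabla f(x)\|^2$.

Assumption 2 makes $x^\star$ a minimizer of every client. Hence $F=\mathbb E_j\phi_j$, and $f$ is $(H_0,H_1)$-smooth. The client and hub conditions of Anonymous (2027) imply Assumption 2 with $\nu^2=\frac1{36}(1+48^{-2})+48^{-2}$, so $\nu<0.17$.

### 3.2 The oracle

Let $\rho(x)$ be a median of the norms $\|\nabla f_j(x)\|$. The *radius rule* is either a fixed $\tau>0$ or the *median rule* $\tau=\rho(x)$. If $\rho(x)=0$, the median rule may use any positive radius.

In each round, a method chooses a point $x$ from its random seed and the earlier answers. It receives $D(x)$ and $\rho(x)$. It knows the radius rule and the problem parameters. It *succeeds* if its output satisfies $F\le\varepsilon$ with probability at least $2/3$.

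**Lemma 1** (clipping is a relative error). *Let $v$ be a random vector with mean $g$ and $\mathbb E\|v-g\|\le\nu\|g\|$. Let $\rho$ be either $\|g\|$ or a median of $\|v\|$. Then for every $\tau>0$,*
$$\big\|\max\{1,\rho/\tau\}\,\mathbb E\,\mathrm{clip}_\tau(v)-g\big\|\le\mathbb E\big|\|v\|-\rho\big|\le\nu\|g\|.$$

*Proof.* The vector $\max\{1,\rho/\tau\}\mathrm{clip}_\tau(v)$ is a nonnegative multiple of $v$. In both cases $\rho\le\tau$ and $\rho>\tau$, its norm lies between $\|v\|$ and $\rho$. This gives the first inequality. A median minimizes the mean absolute deviation, and $\big|\|v\|-\|g\|\big|\le\|v-g\|$. This gives the second. □

Thus the optimizer can form a vector
$$\tilde g(x):=\max\{1,\rho(x)/\tau\}\,D(x)\quad\text{with}\quad\|\tilde g(x)-\nabla f(x)\|\le\nu\|\nabla f(x)\|.\tag{2}$$
Under the median rule, $\tilde g=D$.

The choice $\rho=\|g\|$ gives $\langle g,\mathbb E\,\mathrm{clip}_\tau(v)\rangle\ge(1-\nu)\|g\|\min\{\|g\|,\tau\}$. This is the alignment inequality behind the proofs of Anonymous (2027). Here it holds for all $\nu<1$ and needs only an averaged first moment.

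## 4 BELOW THE THRESHOLD: POWER-LAW MOMENTUM

Fix an order $a\in(0,\frac12)$ and a forgetting rate $\theta\in(0,1]$. Define
$$b_k=\prod_{i=1}^k\Big(1-\frac ai\Big),\qquad\beta_k=e^{-\theta k}(b_{k-1}-b_k)=e^{-\theta k}\,\frac ak\,b_{k-1}.\tag{3}$$
The weights $\beta_k$ are positive and decreasing, and $1-\sum_{k\ge1}\beta_kz^k=(1-e^{-\theta}z)^a$.

---
**Algorithm 1** Power-law momentum

**input:** start $x_0$, step $\eta$, order $a$, rate $\theta$
**for** $t=0,1,\dots$ **do**
&emsp;obtain a gradient estimate $u_t$ at $x_t$
&emsp;$v_t\leftarrow-\eta u_t+\sum_{k=1}^t\beta_kv_{t-k}$
&emsp;$x_{t+1}\leftarrow x_t+v_t$
**end for**

---

**Proposition 1** (acceleration under relative error). *Let $0\le\alpha<\cos\pi a$. There are $c,\omega\in(0,\frac12]$, depending only on $\alpha$ and $a$, with the following property. Let $\Phi$ be convex and differentiable with minimum value $0$, and let $0<\mu\le L$. Run Algorithm 1 with*
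$$\eta=\frac cL,\qquad\theta=\Big(\frac{c^2\mu}{6L}\Big)^{1/(1+a)}.$$
*Write $\Phi_t=\Phi(x_t)$ and $g_t=\nabla\Phi(x_t)$. Let $T\ge1$, and suppose that for all $t<T$:*

1. $\|u_t-g_t\|\le\alpha\|g_t\|$;
2. $\|g_t\|^2\ge\mu\Phi_t$;
3. $\Phi_t\ge\Phi_{t+1}-\langle g_{t+1},v_t\rangle+\frac1{2L}\|g_{t+1}-g_t\|^2$.

*Then*
$$(\theta/2)^ae^{2\omega\theta(T-1)}\Phi_T+\frac{c\eta}2\sum_{t<T}e^{2\omega\theta t}\|g_t\|^2\le\Phi_0.\tag{4}$$

Conditions 2 and 3 hold for every $L$-smooth, $\mu$-strongly convex function. The convergence is then linear on the time scale $(L/\mu)^{1/(1+a)}$. The errors may be chosen adversarially.

The proof compares each iterate with its predecessor and with all later iterates. This gives a descent inequality in which the estimates are replaced by a transformed sequence. The transformation turns the sequence by an angle of about $\pi a$ at most, and the errors turn it by at most $\arcsin\alpha$. Descent persists while the two angles sum to less than $\pi/2$.

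**Theorem 1** (acceleration for $\nu<1$). *Let Assumptions 1 and 2 hold with $\nu<1$. Fix $0<a<\frac1\pi\arccos\nu$ and put $r=1/(1+a)$. There is $C=C(\nu,a)$ such that, under every radius rule:*

*(a) some method succeeds within*
$$C\big(\kappa^r\log2\kappa+H_1R^2\kappa^{1-r}\big)\ \text{rounds};$$

*(b) if $f$ is $\mu$-strongly convex, some method succeeds within*
$$C\big((H_0/\mu)^r\log2\kappa+H_1R^2(H_0/\mu)^{1-r}\big)\ \text{rounds}.$$

*For $H_1=0$ the methods are deterministic.*

Since $r>2/3$, the second term in (a) is of lower order in $1/\varepsilon$. The range of $a$ is open, so the logarithm can be absorbed into the exponent. The bounds do not depend on $\tau$, $N$, $d$ or the initial gap.

## 5 ABOVE THE THRESHOLD: THE OPTIMAL COMPLEXITY

For $\nu>1$, the vector $-D(x)$ need not be a descent direction. It still makes an acute angle with $x^\star-x$, and this suffices for convergence. Let $\Pi$ be the projection onto the ball $\{\|x\|\le R\}$, and run
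$$x_0=0,\qquad x_{t+1}=\Pi\Big(x_t-\frac R{\sqrt K}\frac{D(x_t)}{\|D(x_t)\|}\Big),\tag{5}$$
with $0/0=0$. Output one of $x_0,\dots,x_{K-1}$ uniformly at random.

**Theorem 2** (any dissimilarity). *Let Assumptions 1 and 2 hold, and put $B^2=1+\nu^2$. Under every radius rule, method (5) succeeds with $K=O(B^2\kappa+B^4H_1R^2)$. If $H_1=0$, it also succeeds with $K=\lceil144\kappa^2\rceil$.*

The lower bound applies to methods whose queries and output have norm at most $Q$. The number $Q$ is arbitrary but may not depend on the dimension. For $H_1=0$, the methods of Theorems 1 and 2 have such a bound.

**Theorem 3** (no acceleration for $\nu>1$). *Let $\nu>1$, $\kappa\ge512$ and $Q<\infty$. There are $N$, $d$ and $\tau_0>0$ such that the following holds under the median rule and under every fixed radius $\tau\le\tau_0$. Any randomized method that succeeds on all instances satisfying Assumptions 1 and 2 with $H_1=0$ needs at least*
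$$\big\lfloor2^{-20}\min\{(\nu^2-1)\kappa,\ \kappa^2\}\big\rfloor$$
*rounds. This remains true if each answer also lists all values $f_j(x)$ and $\|\nabla f_j(x)\|$.*

The hard instance has two kinds of clients. A minority of *heavy* clients carries almost all of the loss and pulls along one hidden direction. A majority of *light* clients has negligible loss, but clipping gives each of them the same weight. Their messages cancel the hidden direction exactly and leave only a nonsmooth chain. As the light gradients shrink, the squared dissimilarity tends to the ratio of light to heavy clients. A light majority is therefore possible as soon as $\nu>1$.

The proof applies to any radius that does not exceed the light gradient norm. For large $\nu$ it thus covers clipping at any fixed quantile below one.

## 6 THE HIERARCHICAL METHOD

Let the clients be divided equally among $n$ hubs. The hubs form a connected graph with a symmetric doubly stochastic gossip matrix of absolute spectral gap $1-\lambda$.

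**Corollary 1.** *For any fixed radius, Theorem 1 holds on this network, with each hub using only the median of its own clients. One round costs $O(\log(2n)/\sqrt{1-\lambda})$ backbone exchanges.*

*Proof.* Hub $i$ forms its clipped average $D_i$, its median $\rho_i$ and the vector $\tilde g_i=\max\{1,\rho_i/\tau\}D_i$. Apply the first inequality of Lemma 1 at each hub, and compare $\rho_i$ with the constant $\|\nabla f\|$. This gives
$$\Big\|\frac1n\sum_i\tilde g_i-\nabla f\Big\|\le\mathbb E_j\big|\|\nabla f_j\|-\|\nabla f\|\big|\le\nu\|\nabla f\|,$$
which is (2).

The hubs average the $\tilde g_i$ and the $D_i$ exactly along a shortest-path tree. This takes at most twice the diameter. A Chebyshev polynomial of the gossip matrix of degree $O(\log(2n)/\sqrt{1-\lambda})$ is within $1/(2n)$ of the averaging matrix in operator norm (Anonymous, 2027, Lemma 6). All its entries are then positive, so its degree bounds the diameter. □

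**Limitations.** We do not settle the single value $\nu=1$, and we do not claim that the exponent in Theorem 1 is optimal. Theorem 3 concerns quantile rules and radii that are small for the target accuracy. With a fixed radius and $\varepsilon\to0$, clipping may become inactive. The theorems assume exact gradients, full participation and no privacy noise. Algorithm 1 stores all past steps at the optimizer, although the clients keep no state.

## A PRELIMINARIES

The first lemma gives local versions of two standard inequalities.

**Lemma 2.** *Let $h$ be convex and $(H_0,H_1)$-smooth, with gap $\phi$ and modulus $M=H_0+H_1\phi(x)$ at $x$. Then:*

*(i) $\|\nabla h(x)\|\le\sqrt{2H_0\phi(x)}+2\sqrt{H_1}\,\phi(x)$.*

*(ii) If $\|x-y\|\le1/\sqrt{H_1}$, then $h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\frac1{2M}\|\nabla h(x)-\nabla h(y)\|^2$.*

*Proof.* Let $g=\nabla h(x)$. Integrating the gradient bound gives
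$$h(x-s)\le h(x)-\langle g,s\rangle+\tfrac M2\|s\|^2\qquad\text{for }\|s\|\le1/\sqrt{H_1}.$$

(i) If $\|g\|\le M/\sqrt{H_1}$, take $s=g/M$ to get $\|g\|^2\le2M\phi(x)$. Otherwise take $s=g/(\sqrt{H_1}\|g\|)$ to get $\phi(x)\ge\|g\|/(2\sqrt{H_1})$. Either bound implies the claim.

(ii) The function $\psi=h-h(y)-\langle\nabla h(y),\cdot-y\rangle$ is nonnegative and satisfies the same descent inequality at $x$. The vector $s=\nabla\psi(x)/M$ has $\|s\|\le\|x-y\|$. Hence $0\le\psi(x-s)\le\psi(x)-\|\nabla\psi(x)\|^2/(2M)$. □

The second lemma transfers dissimilarity from gradients to losses.

**Lemma 3.** *Under Assumptions 1 and 2, $\mathbb E_j\phi_j(x)^2\le B^2F(x)^2$.*

*Proof.* Let $\dot y=-\nabla f(y)$ with $y(0)=x$. By convexity the flow stays bounded and $F(y(t))\to0$. Hence every $\phi_j(y(t))\to0$, and
$$\phi_j(x)=\int_0^\infty\langle\nabla f_j(y),\nabla f(y)\rangle\,dt.$$
Assumption 2 gives $\mathbb E_j\|\nabla f_j\|^2\le B^2\|\nabla f\|^2$. Minkowski's inequality then yields $(\mathbb E_j\phi_j(x)^2)^{1/2}\le B\int_0^\infty\|\nabla f(y)\|^2dt=BF(x)$. □

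## B PROOFS BELOW THE THRESHOLD

### B.1 Proof of Proposition 1

*Notation.* Choose $\omega\in(0,\frac12]$ so that
$$\sigma:=\sqrt{1-\omega^2}\,\cos\pi a>\alpha.$$
Sequences are indexed by $0,\dots,T-1$. Put $w_t=e^{2\omega\theta t}$ and $\langle p,p'\rangle_w=\sum_tw_t\langle p_t,p_t'\rangle$. Define
$$(Pv)_t=v_t-\sum_{k=1}^t\beta_kv_{t-k},\qquad(P^\top v)_t=v_t-\sum_{k=1}^{T-1-t}\beta_kv_{t+k}.$$
The algorithm states that $Pv=-\eta u$. Define the sequence $y$ by $P^\top v=-\eta y$, and let $\Delta_t=\Phi_{t+1}-\Phi_t$.

*Step 1: a descent inequality.* Fix $t$ and let $l=T-1-t$. Put $\gamma_k=\beta_k-\beta_{k+1}$ for $k<l$ and $\gamma_l=\beta_l$. These numbers are nonnegative. Summation by parts and convexity give
$$\Big\langle g_{t+1},\sum_{k=1}^l\beta_kv_{t+k}\Big\rangle=\sum_{k=1}^l\gamma_k\langle g_{t+1},x_{t+1+k}-x_{t+1}\rangle\le\sum_{k=1}^l\gamma_k(\Phi_{t+1+k}-\Phi_{t+1})=\sum_{k=1}^l\beta_k\Delta_{t+k}.$$
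Combining this with condition 3 and Young's inequality,
$$(P^\top\Delta)_t\le-\eta\langle g_{t+1},y_t\rangle-\frac1{2L}\|g_{t+1}-g_t\|^2\le-\eta\langle g_t,y_t\rangle+\frac{L\eta^2}2\|y_t\|^2.$$
Multiply by $w_t$ and sum:
$$\sum_t(Pw)_t\Delta_t\le-\eta\langle g,y\rangle_w+\frac{L\eta^2}2\|y\|_w^2.\tag{6}$$

*Step 2: the angle between $u$ and $y$.* We claim that
$$2\langle u,y\rangle_w\ge\sigma\big(\|u\|_w^2+\|y\|_w^2\big).\tag{7}$$
Extend the sequence $-\sqrt{w_t}\,v_t/\eta$ by zero to all of $\mathbb Z$. Let $U$ and $Y$ be its images under the convolutions whose symbols on $|z|=1$ are
$$A_1(z)=(1-s_1z)^a,\qquad A_2(z)=(1-s_2\bar z)^a,\qquad s_1=e^{-(1-\omega)\theta},\quad s_2=e^{-(1+\omega)\theta}.$$
For $0\le t<T$ we have $U_t=\sqrt{w_t}\,u_t$ and $Y_t=\sqrt{w_t}\,y_t$. Moreover, $U_t=0$ for $t<0$ and $Y_t=0$ for $t\ge T$. Therefore
$$\langle U,Y\rangle=\langle u,y\rangle_w,\qquad\|U\|\ge\|u\|_w,\qquad\|Y\|\ge\|y\|_w.$$
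By Parseval's identity, (7) follows from the pointwise bound $2\,\mathrm{Re}(A_1\bar A_2)\ge\sigma(|A_1|^2+|A_2|^2)$, which we now prove.

Each $1-s_iz$ has positive real part, so $|\arg(A_1\bar A_2)|\le\pi a$. The numbers $|1-s_1z|$ and $|1-s_2z|$ are at least $1-s_1$ and differ by at most $s_1-s_2$. Their ratio, in either order, is thus at most
$$\frac{1-s_2}{1-s_1}\le\frac{1+\omega}{1-\omega},$$
by concavity of $t\mapsto1-e^{-t}$. Since $a\le\frac12$, the ratio of $|A_1|$ and $|A_2|$ is at most $\sqrt{(1+\omega)/(1-\omega)}$. This gives $2|A_1||A_2|\ge\sqrt{1-\omega^2}\,(|A_1|^2+|A_2|^2)$. Multiplying by $\cos\pi a$ proves the pointwise bound.

*Step 3: the angle between $g$ and $y$.* Condition 1 gives $\|u-g\|_w\le\alpha\|g\|_w$. If $g=0$, then $u=y=0$ and (8) below is trivial. Otherwise the angle between $g$ and $u$ is at most $\arcsin\alpha$. By (7), the angle between $u$ and $y$ is at most $\arccos\sigma$. These two bounds sum to less than $\pi/2$, because $\alpha<\sigma$.

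The same two inequalities show that the norms are comparable:
$$1-\alpha\le\frac{\|u\|_w}{\|g\|_w}\le2,\qquad\frac\sigma2\le\frac{\|y\|_w}{\|u\|_w}\le\frac2\sigma.$$
Hence $\langle g,y\rangle_w\ge c(\|g\|_w^2+\|y\|_w^2)$ for some $c=c(\alpha,a)\in(0,\frac12]$. With $\eta=c/L$, inequality (6) gives
$$\sum_t(Pw)_t\Delta_t\le-c\eta\|g\|_w^2.\tag{8}$$

*Step 4: the weights.* Let $q=e^{-(1+2\omega)\theta}$. Then $(Pw)_t=w_tr_t$, where
$$r_t=1-\sum_{k=1}^tq^k(b_{k-1}-b_k).$$
This sequence decreases from $r_0=1$ to $r_\infty=(1-q)^a$, and $(\theta/2)^a\le r_\infty\le(2\theta)^a$. We also have $r_{t-1}\le r_\infty+q^tb_{t-1}$ and $1-e^{-2\omega\theta}\le\theta$. Hence, for $t\ge1$,
$$\frac{w_tr_t-w_{t-1}r_{t-1}}{w_t}=(1-e^{-2\omega\theta})r_{t-1}-\frac atq^tb_{t-1}\le\theta r_\infty+q^tb_{t-1}\Big(\theta-\frac at\Big).$$
The last term is positive only when $t>a/\theta$. In that case $b_{t-1}\le t^{-a}\le(\theta/a)^a\le e^{1/e}\theta^a$. So the right side is always at most $3\theta^{1+a}$.

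Summation by parts now gives
$$\sum_t(Pw)_t\Delta_t\ge(\theta/2)^aw_{T-1}\Phi_T-\Phi_0-3\theta^{1+a}\sum_{t<T}w_t\Phi_t.$$
By condition 2 and the choice of $\theta$, we have $3\theta^{1+a}\Phi_t\le\frac{c\eta}2\|g_t\|^2$. Together with (8), this proves (4). □

### B.2 Proof of Theorem 1

*Idea.* A penalty placed far from the minimizer supplies condition 2 and barely increases the relative error. A warm start keeps the momentum phase in the region where the curvature is at most $2H_0$.

Throughout, $C$ denotes constants that depend only on $\nu$ and $a$. We first prove (a).

*Step 1: the penalty.* Since $\nu<\cos\pi a$, we can choose $\Lambda\ge2$ with $\alpha:=\nu/\sqrt{1-\Lambda^{-2}}<\cos\pi a$. Put
$$p(x)=\frac{H_0}2(\|x\|-\Lambda R)_+^2,\qquad\Phi=F+p,\qquad u_t=\tilde g(x_t)+\nabla p(x_t).$$
The penalty $p$ is convex and $H_0$-smooth, and $\Phi(x^\star)=0$.

Convexity gives $\langle\nabla f(x),x\rangle\ge\langle\nabla f(x),x^\star\rangle\ge-R\|\nabla f(x)\|$. It follows that $\langle\nabla f,\nabla p\rangle\ge-\|\nabla f\|\|\nabla p\|/\Lambda$, and so
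$$\|\nabla\Phi\|\ge\sqrt{1-\Lambda^{-2}}\,\max\{\|\nabla f\|,\|\nabla p\|\}.$$
With (2), this gives condition 1. It also gives $\|x-x^\star\|\le(\Lambda+1)R+2\|\nabla\Phi(x)\|/H_0$. By convexity,
$$\Phi\le(\Lambda+1)R\|\nabla\Phi\|+\frac2{H_0}\|\nabla\Phi\|^2.\tag{9}$$

*Step 2: the stopping rule.* Let $G=\varepsilon/((\Lambda+3)R)$, and note that $G\le H_0R$. Stop and output $x_t$ as soon as $\|u_t\|\le(1-\alpha)G$. At that time $\|g_t\|\le G$, so (9) gives $F(x_t)\le\varepsilon$.

Before stopping, $\|g_t\|\ge(1-\alpha)G/2$. By (9), condition 2 then holds with
$$\frac1\mu=\frac{2(\Lambda+1)R}{(1-\alpha)G}+\frac2{H_0}\le\frac{CR^2}\varepsilon.$$
Take $L=3H_0$, and choose $\eta$ and $\theta$ as in Proposition 1. Then $1/\theta\le C\kappa^r$.

*Step 3: the warm start.* Let $\varepsilon_0=\min\{H_0R^2,\ c_1\theta^aH_0/H_1\}$, where $c_1\le\frac12$ is fixed in Step 4. If $H_1=0$, the point $x_0=0$ satisfies $\Phi_0\le\varepsilon_0$. Otherwise run (5) with target accuracy $\varepsilon_0$. By Theorem 2, whose proof is independent of this one, it takes
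$$O(1+H_1R^2\theta^{-a}/c_1)\le C(1+H_1R^2\kappa^{1-r})$$
rounds. With probability at least $2/3$, it returns a point $x_0$ with $\|x_0\|\le R$ and $\Phi_0=F(x_0)\le\varepsilon_0$. We work on this event. Outside it, the run is cut off at the stated budget.

*Step 4: locality.* We prove condition 3 by induction. Suppose that the method has not stopped at $x_0,\dots,x_T$, and that condition 3 holds for $t<T$. Then
$$\Phi_T\le(2/\theta)^a\varepsilon_0\le2c_1H_0/H_1,\qquad\sum_{t<T}\|g_t\|^2\le CH_0\varepsilon_0.$$
This is trivial for $T=0$ and follows from (4) otherwise. In particular, the modulus of $f$ at $x_T$ is at most $2H_0$. Lemma 2(i) and the identity $\|\nabla p\|^2=2H_0p$ give $\|g_T\|^2\le CH_0\Phi_T$.

Inverting $P$ gives $v_T=-\eta\sum_{k\le T}h_ku_{T-k}$, where
$$h_k=e^{-\theta k}\binom{k+a-1}k\le C(k+1)^{a-1}.$$
Since $a<\frac12$, we have $\sum_kh_k^2\le C$. By Cauchy–Schwarz,
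$$\|v_T\|^2\le C\eta^2\sum_{t\le T}\|g_t\|^2\le Cc_1/H_1,$$
with $C$ independent of $c_1$. Choose $c_1$ so that this is at most $1/H_1$.

Lemma 2(ii) now applies to $f$ with constant $2H_0$ and to $p$ with constant $H_0$. Adding the two inequalities and using Cauchy–Schwarz gives condition 3 at $t=T$ with $L=3H_0$.

*Step 5: conclusion.* If the method has not stopped at $x_0,\dots,x_{T-1}$, then (4) gives
$$e^{2\omega\theta(T-1)}\,\frac{(1-\alpha)^2G^2}4\le CH_0^2R^2.$$
Hence $T\le C\theta^{-1}\log2\kappa$, which proves (a).

For (b), we may assume $H_0/\mu\le\kappa$, since otherwise (a) is stronger. Comparing strong convexity with smoothness at $x^\star$ gives $\mu\le H_0$. Use no penalty, no stopping rule and $\alpha=\nu$. Condition 2 now holds with the strong convexity constant, so $1/\theta\le C(H_0/\mu)^r$. Steps 3 and 4 apply with this $\theta$. Then (4) gives $F(x_T)\le\varepsilon$ after $T\le C\theta^{-1}\log2\kappa$ rounds. □

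## C PROOFS ABOVE THE THRESHOLD

### C.1 Proof of Theorem 2

Fix $x$ with $F=F(x)>0$. Write $g_j=\nabla f_j(x)$ and $s_j=\min\{1,\tau/\|g_j\|\}$. Convexity gives $\langle D,x-x^\star\rangle\ge\mathbb E_js_j\phi_j>0$. By Cauchy–Schwarz and $1/s_j\le1+\|g_j\|/\tau$,
$$F^2\le\mathbb E_j[s_j\phi_j]\,\mathbb E_j[\phi_j/s_j]\le\langle D,x-x^\star\rangle\Big(F+\frac{\mathbb E_j\phi_j\|g_j\|}\tau\Big).$$
Since $\|D\|\le\min\{\tau,\mathbb E_j\|g_j\|\}$, the radius cancels:
$$\frac{\|D\|}{\langle D,x-x^\star\rangle}\le\frac{\mathbb E_j\|g_j\|}F+\frac{\mathbb E_j\phi_j\|g_j\|}{F^2}.\tag{10}$$

Lemma 3 and Cauchy–Schwarz give $\mathbb E_j\phi_j^{3/2}\le BF^{3/2}$. With Lemma 2(i), the right side of (10) is at most
$$3B\sqrt{H_0/F}+4B^2\sqrt{H_1}.$$
If $H_1=0$ and $\|x\|\le R$, then $\|g_j\|\le2H_0R$, so the right side is also at most $4H_0R/F$. Let $1/h$ denote either bound evaluated at $F=\varepsilon$.

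Let $m_t=\langle D(x_t)/\|D(x_t)\|,\,x_t-x^\star\rangle$. These margins are nonnegative, and $m_t\ge h$ whenever $F(x_t)>\varepsilon$. Expanding $\|x_{t+1}-x^\star\|^2$ and summing gives $\sum_{t<K}m_t\le R\sqrt K$. For $K\ge9R^2/h^2$, at most a third of the iterates therefore have $F>\varepsilon$. The two choices of $h$ give the two claims. □

### C.2 Proof of Theorem 3

We first assume that $1+\nu^2\le\kappa/128$, and show that $T-1$ rounds do not suffice, where
$$T=\lfloor(\nu^2-1)\kappa/4096\rfloor.$$
We may assume $T\ge1$. For larger $\nu$, apply this case with $\nu^2$ replaced by $\kappa/128-1$. Since $\kappa\ge512$, that gives $T\ge\lfloor2^{-20}\kappa^2\rfloor$.

We use Moreau envelopes. For a convex $G$-Lipschitz function $\psi$, the envelope
$$\hat\psi(x)=\min_y\Big\{\psi(y)+\frac{H_0}2\|x-y\|^2\Big\}$$
is convex and $H_0$-smooth. It has the same minimizers and minimum value as $\psi$. The minimizing $y$ is the proximal point of $x$. It satisfies $\nabla\hat\psi(x)=H_0(x-y)\in\partial\psi(y)$ and $\|x-y\|\le G/H_0$.

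*Step 1: the instance.* Choose a rational $s\in(0,1)$ with $(1+\nu^2)/2\le1/s<\nu^2$. Set
$$p=\frac s{1+s}<\frac12,\qquad\gamma=\frac s{\sqrt{1-s^2}},\qquad\Gamma=\sqrt{1+\gamma^2}.$$
Then $(1-p)s=p$, $\ \gamma/\Gamma=s$, $\ 1/p\le\kappa/128$, and $p/\gamma^2=1/s-1\ge(\nu^2-1)/2$. Next set
$$A^2=\frac{64\varepsilon}{pH_0},\qquad h=4\gamma A,\qquad\Delta=\frac h{4T},\qquad\xi=\min\Big\{\frac\Delta{16\Gamma},\frac A8\Big\}.$$
For orthonormal vectors $e_0,\dots,e_T$, write $z_i=\langle e_i,x\rangle$, and put $x^\star=Ae_0+h\sum_{i=1}^Te_i$. Then
$$\|x^\star\|^2=\frac{64R^2}\kappa\Big(\frac1p+\frac{16\gamma^2T}p\Big)\le R^2.$$

With $w$ ranging over the probability simplex in $\mathbb R^T$, define
$$\ell(x)=\max_w\Big\{\sum_{i=1}^Tw_i\Big(\frac h2-i\Delta-z_i\Big)-\|w\|\Big(\frac\Delta4-\gamma z_0\Big)\Big\}.$$
This is a maximum of affine functions of $x$. It is convex and $\Gamma$-Lipschitz, and $\ell(x^\star)\le-h/2+\gamma A=-h/4$. Also define
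$$\psi(x)=\max\big\{G_1(A/2-z_0),\ G_2\|x-x^\star\|\big\},$$
where
$$G_1=\frac{H_0A}8,\qquad G_2=\min\Big\{H_0\xi,\frac{G_1A}{8(Q+2R)}\Big\},\qquad G_3=\frac{\vartheta G_2}{2\Gamma}.$$
The number $\vartheta\in(0,p)$ is chosen in Step 2. Note that $G_2\le G_1$.

Choose $N$ so that $pN$ is an integer. A fraction $p$ of the clients is heavy and holds the envelope $f^{\rm H}$ of $\psi$. The other clients are light and hold the envelope $f^{\rm L}$ of $G_3\max\{\ell,0\}$. All clients are convex, nonnegative and $H_0$-smooth, and they vanish at $x^\star$.

*Step 2: dissimilarity.* We claim that $\|\nabla f^{\rm L}(x)\|\le\vartheta\|\nabla f^{\rm H}(x)\|$ for every $x$. Let $y$ be the proximal point of $x$ for $\psi$.

Suppose $y\ne x^\star$. Every subgradient of $\psi$ at $y$ is a convex combination of $G_2(y-x^\star)/\|y-x^\star\|$ and, if the first branch is active, $-G_1e_0$. When that branch is active, $\langle e_0,y\rangle<A/2$, so these two vectors have nonnegative inner product. Hence $\|\nabla f^{\rm H}(x)\|\ge G_2/2$. On the other hand, $\|\nabla f^{\rm L}(x)\|\le\Gamma G_3=\vartheta G_2/2$.

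Suppose $y=x^\star$. Only the second branch is active there, so $\|x-x^\star\|\le G_2/H_0\le\xi$. Then $\ell(x)\le-h/4+\Gamma\xi<0$, and $\nabla f^{\rm L}(x)=0$. This proves the claim.

By the claim, Assumption 2 holds with squared constant
$$\frac{p(1-p)(1+\vartheta)^2}{(p-\vartheta)^2}.$$
As $\vartheta\to0$, this tends to $1/s<\nu^2$. Fix $\vartheta$ so that it is at most $\nu^2$, and put $\tau_0=G_3/\sqrt T$.

*Step 3: exact cancellation.* For $1\le k\le T$, let
$$S_k=\{x:\ \|x\|\le Q,\ \ |z_i|\le\xi\ \text{ for }i=0\text{ and for all }i\ge k\}.$$
Fix $x\in S_k$.

The heavy proximal point is within $A/8$ of $x$. There the first branch of $\psi$ is at least $G_1A/4$, while the second is at most $G_2(Q+2R)\le G_1A/8$. Hence
$$\nabla f^{\rm H}(x)=-G_1e_0,\qquad F(x)\ge pG_1A/4=2\varepsilon.\tag{11}$$

The light proximal point is within $\Gamma G_3/H_0\le\xi$ of $x$. At that point $|z_i|\le\Delta/8$ for $i\ge k$, and $\Delta/4-\gamma z_0\in[\Delta/8,3\Delta/8]$. Three facts follow at that point.

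- Putting all weight on index $k$ gives $\ell\ge h/4-\Delta/2>0$.
- The Euclidean norm is strictly convex on the simplex. So the maximizer $w$ is unique, and $\ell$ is differentiable.
- Moving weight from an index $i>k$ to $k$ gains at least $\Delta-\Delta/4-3\sqrt2\Delta/8>0$ per unit moved. So $w$ is supported on $\{1,\dots,k\}$.

Let $\bar e=\sum_{i=1}^kw_ie_i/\|w\|$, which is a unit vector. Then
$$\nabla f^{\rm L}(x)=G_3\|w\|(\gamma e_0-\bar e),\qquad\frac{\nabla f^{\rm L}(x)}{\|\nabla f^{\rm L}(x)\|}=se_0-\frac{\bar e}\Gamma.$$
The light gradient norm lies between $\tau_0$ and $G_1$. It is the median, because the light clients form a strict majority. Under either radius rule, every clipped gradient therefore has norm exactly $\tau$. Since $(1-p)s=p$,
$$D(x)=\tau\Big[-pe_0+(1-p)\Big(se_0-\frac{\bar e}\Gamma\Big)\Big]=-\frac{\tau(1-p)}\Gamma\,\bar e.$$

Thus, on $S_k$, the whole answer is determined by the vectors $e_1,\dots,e_k$ and the scalars $z_0,\dots,z_T$. This includes all client losses and gradient norms.

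*Step 4: a random frame.* Fix the seed of the method, and draw $(e_0,\dots,e_T)$ uniformly among orthonormal frames in $\mathbb R^d$. Call the queries $x_1,\dots,x_{T-1}$ and the output $x_T$.

Consider a simulated run. After query $k$, it reveals all inner products $\langle e_i,x_k\rangle$ and the vector $e_k$. If $x_k\in S_k$, it gives the method the answer from Step 3. Otherwise it gives a fixed default answer. The simulated and real runs coincide if $x_k\in S_k$ for all $k$.

Let $V_k=\mathrm{span}(x_1,e_1,\dots,x_k,e_k)$ and $U_k=V_{k-1}+\mathbb Rx_k$. Let $y_k$ be the normalized component of $x_k$ orthogonal to $V_{k-1}$, or zero if that component vanishes.

An orthogonal map that fixes $V_{k-1}$ pointwise preserves everything revealed before round $k$. The conditional law of the frame is therefore invariant under such maps. It follows that
$$\mathbb E\langle e_i,y_k\rangle^2\le\frac1{d-2T}.$$
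Put $\iota=\min\{1/(8T^2),\ \xi^2/(2TQ^2)\}$, and take $d\ge2T+4T(T+1)/\iota$. By Markov's inequality and a union bound, with probability at least $3/4$,
$$\langle e_i,y_k\rangle^2\le\iota\qquad\text{for all }i\text{ and }k.\tag{12}$$

On this event we show by induction that $\|\Pi_{V_k}e_i\|^2\le2k\iota$ for $i=0$ and for all $i>k$. Here $\Pi_V$ is the orthogonal projection onto $V$. By (12) and the induction hypothesis,
$$\|\Pi_{U_k}e_i\|^2\le(2k-1)\iota\qquad\text{for }i=0\text{ and for all }i\ge k.$$
For such $i\ne k$, we have $e_i\perp e_k$. Adding $e_k$ to the subspace thus increases the squared projection of $e_i$ by
$$\frac{\langle\Pi_{U_k}e_i,\Pi_{U_k}e_k\rangle^2}{1-\|\Pi_{U_k}e_k\|^2}\le2(2T\iota)^2\le\iota.$$
This completes the induction. Since $x_k\in U_k$, we get $|\langle e_i,x_k\rangle|\le Q\sqrt{2T\iota}\le\xi$ for $i=0$ and all $i\ge k$. Hence $x_k\in S_k$ for every $k$.

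*Step 5: conclusion.* With probability at least $3/4$, the real run equals the simulated run and its output lies in $S_T$. By (11), the output then has $F\ge2\varepsilon$. Averaging over the seed gives a fixed frame on which the method fails with probability at least $3/4$. □
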